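# An Exponential Barrier for Low-Temperature Consensus-Based Optimization with Hierarchical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beddrich, Chenchene, Fornasier, Huang and Wohlmuth combined consensus-based optimization (CBO) with coarse-to-fine noise to minimize one-dimensional $p$-Allen–Cahn energies with obstacles, and left the analysis open. We prove sharp limits for this approach. Let $1<p<2$, put the boundary values and a constant obstacle midway between the wells, and take $\epsilon^{-2}$ at a small distance $\delta$ above a critical value. The constant state is then a local, non-global minimizer, which a large projected Gaussian sample contains with high probability. Starting from such a sample, the zero-temperature scheme needs $\exp(c\delta^{-1/2})$ evaluations to leave this state. This holds for every prescribed schedule of drift, noise and refinement, with or without the shrinking-ball heuristic, and the order $\delta^{-1/2}$ is attained. If $\epsilon$ may vary in space, the same worst-case bound holds for every method that starts with the constant state and learns only its best trial point. A derivative-free method using all function values has polynomial cost instead. For noise of order one per step we also treat very large finite inverse temperatures without obstacle and, at zero temperature and for every $p\ge1$, traps with an arbitrarily large energy ratio.

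## 1 Introduction

This paper concerns the cost of computing global minimizers of
$$
\mathcal E_{GL}(v)=\int_0^1\frac1p|v'|^p+\frac1{\epsilon^2}F(v)\,dx,\qquad F(t)=(t^2-r^2)^2,\quad r=\frac14, \tag{1.1}
$$
under Dirichlet conditions and an obstacle constraint. The potential is that of the experiments in [1], translated by $1/2$.

CBO was introduced in [2], its anisotropic noise in [3], and its projected form in [4]. Global convergence with many particles is proved in [5, 6] on the whole space and in [1] on convex domains. The constants grow at least exponentially in the inverse temperature $\alpha$, so these results say little about small swarms. For that regime, [1] proposes three devices: projection onto a shrinking ball, noise beyond the range $\sigma^2<2\lambda$, and, for (1.1), noise that is refined together with a finite element mesh. With the hierarchical noise, its authors solve instances in 127 unknowns using 2540 particles.

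Adapting the noise to the problem has since become an active subject. Anisotropic noise provably reduces the cost for additively separable objectives [7], and suitable coordinates can be learned from function values [8]. Gaussian-process noise and Hilbert-space formulations are developed in [9, 10, 11]. To our knowledge, no lower bound is known for the hierarchical scheme, or for arbitrary noise on such a variational problem.

The classical lower bounds for global optimization [12] do not apply, since (1.1) can be minimized with polynomially many evaluations. Closest in spirit is the work of Doerr and Lengler [13], who exhibit discrete problems on which elitist selection causes an exponential loss.

Let $V_n$ be the space of continuous piecewise linear functions on the uniform mesh with $n$ elements that vanish at $0$ and $1$. Let $V_n^+$ be its nonnegative cone. Numbers of elements are always powers of two. We study the nested-space formulation of the scheme in [1].

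> **Algorithm: CBO with hierarchical noise.** Fix levels $4=n_0\le n_1\le\dots\le n_K\le M$ and numbers $a_k=1-\lambda_k\Delta t$, $s_k=\sigma_k\sqrt{\Delta t}$. Given an objective $\mathcal E$ and particles $X^1_k,\dots,X_k^N\in V_{n_k}$, set
> $$m_k=\frac{\sum_iX_k^i\,e^{-\alpha\mathcal E(X_k^i)}}{\sum_ie^{-\alpha\mathcal E(X_k^i)}}.$$
> For $\alpha=\infty$, let $m_k$ be the best particle, with ties broken by index. At every interior node $x$ of level $n_{k+1}$ put
> $$Z_k^i(x)=\big(X_k^i(x)-m_k(x)\big)\big(a_k+s_k\xi_k^i(x)\big),\qquad X_{k+1}^i=\Pi\big(m_k+\theta_k^iZ_k^i\big). \tag{1.2}$$
> The $\xi_k^i(x)$ are independent standard Gaussians. With the obstacle $v\ge0$, the map $\Pi$ takes nodal positive parts. Without it, $\Pi$ is the identity.

The plain scheme has $\theta_k^i=1$. We allow any adaptive choice $\theta_k^i\in[0,1]$, which includes the shrinking-ball heuristic. For $m_k=0$, either order of the two projections has the form (1.2).

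Write $W(t)=F(t)-F(0)=t^4-t^2/8$ and
$$
\mathcal E_\kappa(v)=\int_0^1\frac1p|v'|^p+\kappa W(v)\,dx,\qquad v\in W_0^{1,p}(0,1).
$$
Up to an additive constant this is (1.1) with $\kappa=\epsilon^{-2}$. Let $\kappa_*$ be the supremum of the constants $\kappa\geq0$ for which $\mathcal E_\kappa\ge0$. For $1<p<2$ we shall see that $4\le\kappa_*<\infty$.

> **Assumptions.** Each theorem specifies which of these it uses.
>
> **(A1)** $1<p<2$, and the coefficient $\kappa=\kappa(x)$ satisfies $\|\kappa-\kappa_*\|_\infty\le1$. The number $\delta>0$ is small enough, and $M\ge C\delta^{-1/2}$ with $C$ large enough.
>
> **(A2)** The obstacle is present and $\alpha=\infty$. The initial particles lie in $V_4^+$, are independent of the noise, and include the zero function.
>
> **(A3)** $|a_k|\le1$ and $L^{-1}\le s_k\le L$ for a fixed $L$.

Throughout, $\rho_0$ is a fixed nondegenerate Gaussian law on $V_4$. If the particles are drawn independently from $\rho_0$ and projected, the last condition of (A2) fails with probability at most $e^{-cN}$. For centered independent nodal values this probability is $(7/8)^N$. The Allen–Cahn experiments of [1] use $a_k=0.99$ and $s_k=0.7$, and so satisfy (A3).

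Our main result is the following.

**Theorem 1.1.** *Assume (A1) with $\kappa=\kappa_*+\delta$. Then $\min_{V_M^+}\mathcal E_\kappa\le-c\delta$, and every global minimizer has $L^2$-norm at least $c$.*

*(i) Under (A2), for all $N$, $K$, all prescribed $(n_k,a_k,s_k)$ and all $\theta_k^i$,*
$$
\mathbb P(m_0=\dots=m_K=0)\ \ge\ 1-NK\,e^{-c/\sqrt\delta}. \tag{1.3}
$$

*(ii) Consider the plain scheme with obstacle, $\alpha=\infty$, and independent projected samples of $\rho_0$. There is a schedule with $NK\le e^{C/\sqrt\delta}$ for which, with probability at least $1/2$, the consensus point starts at $0$ and leaves it.*

One may hope that a better noise removes the barrier. Call a *best-point method* any randomized procedure that submits batches of trial functions in $W_0^{1,p}$ and, after each batch, is told only the best trial function so far and its energy. This includes CBO at $\alpha=\infty$ with any noise that leaves the best particle in place, whatever its covariance, its adaptation to the swarm, or its order of levels.

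**Theorem 1.2.** *Assume (A1).*

*(i) For every best-point method that uses at most $B$ trial functions and has $0$ in its first batch, there is a smooth coefficient $\kappa$ as in (A1), with $\min_{V_M^+}\mathcal E_\kappa\le-\delta$, for which $0$ remains the best trial function with probability at least $1-Be^{-c/\sqrt\delta}$.*

*(ii) One fixed list of at most $e^{C/\sqrt\delta}$ functions in $V_M^+$ contains, for every $\kappa$ as in (A1), a function with energy at most $\min\mathcal E_\kappa+\delta$.*

*(iii) If all function values may be used, such a function can be found with $C\delta^{-7/2}$ evaluations.*

Thus, for the methods in (i), the optimal worst-case energy error over these coefficients is of order $(\log B)^{-2}$. A search that does not adapt at all already achieves it.

With noise as in (A3), the barrier needs neither an obstacle, nor a particle exactly at $0$, nor $\alpha=\infty$.

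**Theorem 1.3.** *Assume (A1) with $\kappa=\kappa_*+\delta$, and (A3). Run the plain scheme without obstacle from independent samples of $\rho_0$. If $\alpha\ge(NKM)^{19}$, then $\|m_k'\|_{L^p}\le C\delta^{1/p}$ for all $k\le K$, with probability at least*
$$
1-e^{-cN\delta^{3/p}}-NK\,e^{-c\,\delta^{-1/2}\log(1/\delta)}-\frac C{NKM}.
$$
*If the best particle is left in place at each step, $\alpha\ge\delta^{-1}\log(N/\delta)$ suffices.*

The energy gap in these examples is small. Theorem 6.1 gives examples in which the trapped state has an arbitrarily large multiple of the minimal energy.

These are asymptotic worst-case statements. They contradict neither the many-particle theorem of [1] nor its particular computations. They do not cover restarts, or the unmodified scheme at moderate $\alpha$.

Sections 2 and 3 outline the argument and its difficulties. Section 4 describes the energy landscape, Section 5 proves the lower bounds, and Section 6 treats thin interfaces. The upper bounds are proved in the Appendix.

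| Notation | Meaning |
|---|---|
| $q$ | $p/(p-1)$, so $q>2$ under (A1) |
| $\Vert v\Vert$ | $\Vert v'\Vert_{L^p}$, which bounds $\Vert v\Vert_\infty$ and the $1/q$-Hölder seminorm |
| $\mathcal E_*$ | $\mathcal E_{\kappa_*}$ |
| $h,\ T_j,\ I_n$ | $1/n$, the element $[(j-1)h,jh]$, nodal interpolation |
| flux of $v$ | $\phi=\vert v'\vert^{p-2}v'$, so that $v'=\vert\phi\vert^{q-2}\phi$ |
| $c,\ C$ | positive constants depending only on $p$, $L$, $\rho_0$ |

## 2 Architecture of the proof of the main result

### 2.1 Step 1: a first-order transition

At $\kappa_*$, the zero function has the same energy as a concave profile $v_*$, and a barrier separates them. At $\kappa_*+\delta$, every function that improves on $0$ is an $O(\delta)$-minimizer of $\mathcal E_*$ beyond this barrier.

### 2.2 Step 2: a curvature test

Such a function is within $C\sqrt\delta$ of one that is uniformly concave on an interval. On a mesh with $n\asymp\delta^{-1/2}$ elements, most of its second differences in that interval therefore have the concave sign.

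### 2.3 Step 3: exchangeability of the noise

While the consensus point is $0$, the scheme multiplies the nodal values on this mesh by independent, identically distributed factors. Each tested second difference then has the concave sign with probability at most $2/3$, and the test is passed with probability at most $e^{-cn}$.

## 3 Main technical challenges

It is not enough to say that nodal noise is rough. Small noise produces functions of bounded energy, and Theorem 1.1(ii) uses exactly such noise. A bound uniform in all parameters needs a statistic that ignores amplitudes, and the signs of second differences provide one.

The Hessian of the energy is singular where $v_*'=0$. We avoid it by applying one Moreau–Yosida step to each almost-minimizer.

For Theorem 1.2 we hide random signs in the coefficient and use an oscillating corrector, as in homogenization. The reduction to a single fixed trial function is the usual averaging argument of black-box complexity; compare [13]. The work lies in showing that one function can serve only an exponentially small fraction of the coefficients.

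At finite $\alpha$ the best particle moves, and its energy may increase. Theorem 1.3 therefore requires control of near ties between distant particles.

We use Hoeffding's inequality [14]: if independent variables $U_j$ take values in intervals of lengths $l_j$, then $\mathbb P(\sum_j(U_j-\mathbb EU_j)\ge t)\le\exp(-2t^2/\sum_jl_j^2)$ for $t>0$.

## 4 The energy landscape near the transition

In this section (A1) holds. Note that
$$-W(t)\le\min\{t^2/8,\,r^4\}\le|t|^p/8,\qquad W''\ge-1/4 .$$
Hence $\kappa_*\ge4$. Any $v\ne0$ with $|v|\le r$ has $\int W(v)<0$, so $\kappa_*<\infty$. By continuity in $\kappa$, $\mathcal E_*\ge0$. Define
$$
D(v,w)=\int_0^1\frac1p|v'|^p-\frac1p|w'|^p-|w'|^{p-2}w'(v'-w')\,dx .
$$

**Lemma 4.1.** *There is $\zeta\in(0,r/2]$ such that:*

*(a) $\mathcal E_\kappa(v)\ge\frac12\|v\|^p-C$ for all $v$, and $\mathcal E_\kappa(v)\ge\frac14\|v\|^p$ if $\|v\|_\infty\le\zeta$;*

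*(b) $D(v,w)\ge\frac{p-1}2(\|v\|+\|w\|)^{p-2}\|v-w\|^2$;*

*(c) if $\|v''\|_\infty\le C$, then $\mathcal E_\kappa(I_nv)\le\mathcal E_\kappa(v)+C'n^{-2}$.*

*Proof.* Part (a) follows from $W\ge-r^4$ and $-W(v)\le\|v\|_\infty^{2-p}\|v\|^p/8$. By Taylor's formula, the integrand of $D$ is at least $\frac{p-1}2(|v'|+|w'|)^{p-2}|v'-w'|^2$, and Hölder's inequality gives (b). For (c), interpolation does not increase the gradient term, by Jensen's inequality, and $\|v-I_nv\|_\infty\le Cn^{-2}$. ∎

**Lemma 4.2.** *There is a concave $v_*\in C^2[0,1]\cap W_0^{1,p}$ with $\mathcal E_*(v_*)=0$, with $0<v_*<r$ in $(0,1)$, and with*
$$
|v_*''|\le Cv_*,\qquad |v_*'(x)|\ge c\,|x-\tfrac12|^{q-1}. \tag{4.1}
$$

*Proof.* For constants $\kappa\downarrow\kappa_*$ choose $v_\kappa$ with $\mathcal E_\kappa(v_\kappa)<0$. By Lemma 4.1(a), these functions are bounded in $W_0^{1,p}$ and satisfy $\|v_\kappa\|_\infty>\zeta$. A subsequence converges weakly and uniformly to some $v\ne0$ with $\mathcal E_*(v)\le0$. Then $v_*=\min\{|v|,r\}$ is a nonzero global minimizer of $\mathcal E_*$. With its flux it solves
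$$
v_*'=|\phi|^{q-2}\phi,\qquad\phi'=\kappa_*W'(v_*). \tag{4.2}
$$
Since $q>2$, this system has a $C^1$ right-hand side, and $v_*''=(q-1)|\phi|^{q-2}\kappa_*W'(v_*)$. Thus $v_*$ is concave, is positive inside the interval, and satisfies the first bound in (4.1).

The point $(r,0)$ is an equilibrium of (4.2), so uniqueness gives $\max v_*<r$. Uniqueness also shows that $v_*$ is symmetric about its maximum point, which must then be $1/2$. Hence $\phi$ is strictly decreasing with a simple zero at $1/2$. This gives the second bound. ∎

By Lemma 4.1(c),
$$
\mathcal E_{\kappa_*+\delta}(I_nv_*)\le\delta\int_0^1W(v_*)+Cn^{-2}\le-c\delta+Cn^{-2}. \tag{4.3}
$$
A function of negative energy has bounded Hölder seminorm and $\|v\|_\infty>\zeta$, so its $L^2$-norm is at least $c$. This proves the first assertion of Theorem 1.1.

**Lemma 4.3.** *If $e:=\mathcal E_*(v)\le1$, there is $\bar v\in W_0^{1,p}$ with*
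$$\|\bar v\|_{C^2}\le C,\qquad\|v-\bar v\|\le C\sqrt e .$$
*If moreover $\max v\ge\zeta$ and $e$ is small enough, then $\bar v''\le-c$ on an interval $J$ of length $c$.*

*Proof.* Let $\bar v$ minimize $G(w)=\mathcal E_*(w)+\frac{\kappa_*}8\|w-v\|_{L^2}^2$. The zero-order part of $G$ is convex because $W''\ge-1/4$. Since $G\ge0$,
$$D(v,\bar v)\le G(v)-G(\bar v)\le e .$$
Both functions have $\mathcal E_*$-energy at most $1$, so Lemma 4.1(a) and (b) give $\|v-\bar v\|\le C\sqrt e$. The flux of $\bar v$ vanishes somewhere, and it satisfies, uniformly on $[0,1]$,
$$
\phi'=\kappa_*W'(\bar v)+\tfrac{\kappa_*}4(\bar v-v)=\kappa_*W'(v)+O(\sqrt e).
$$
Hence $\bar v''=(q-1)|\phi|^{q-2}\phi'$ is continuous and bounded by $C$.

Suppose $\max v\ge\zeta$. By Hölder continuity, $v\in[\zeta/2,3\zeta/2]\subset(0,r)$ on an interval of length $c$. There $\phi'\le-c$ if $e$ is small. Consequently $|\phi|\ge c$ on the first or the last quarter of that interval, which we take as $J$. ∎

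For indices $j\equiv1\pmod4$ with $j<n$, put
$$\Delta_jv=2v(jh)-v((j-1)h)-v((j+1)h).$$
These stencils are disjoint, and $\Delta_j$ vanishes on $V_{n/2}$. A *block* is a set of consecutive terms of this progression of indices.

**Proposition 4.4 (curvature test).** *There are a constant $\beta>0$ and a power of two $n_\delta\asymp\delta^{-1/2}$ with the following property. If $\max v\ge\zeta$ and $\mathcal E_{\kappa_*+\delta}(v)\le3\delta$, then on the mesh $n=n_\delta$*
$$
\text{some block of }\nu\ge\beta n\text{ indices contains at least }\tfrac56\nu\text{ indices with }\Delta_jv>0. \tag{4.4}
$$
*In particular, $v\notin V_{n_\delta/2}$.*

*Proof.* We have $\mathcal E_*(v)\le4\delta$, so Lemma 4.3 applies. For large $n$, the stencils contained in $J$ form a block of $\nu\ge\beta n$ indices, and on each of them $\Delta_j\bar v\ge ch^2$. Moreover,
$$\sum_j|\Delta_j(v-\bar v)|\le\|v'-\bar v'\|_{L^1}\le C\sqrt\delta .$$
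So at most $C_1n^2\sqrt\delta$ indices of the block have $\Delta_jv\le0$, for some constant $C_1$. Let $n_\delta$ be the largest power of two with $C_1n_\delta\sqrt\delta\le\beta/6$. ∎

## 5 Lower bounds for reaching the minimizer

### 5.1 Hierarchical noise with arbitrary parameters

*Proof of Theorem 1.1(i).* Define *free particles* $Y_k^i$ by $Y_0^i=X_0^i$ and by (1.2) with $m_k=0$ and $\theta_k^i=1$, using the same noise.

Suppose $k$ is the first index with $m_k\ne0$. Each $X_k^i$ is then a nonnegative multiple of $Y_k^i$, and the particle that started at $0$ is still there. So some nonzero $X_k^i$ has energy at most $0$. By Lemma 4.1(a) and Proposition 4.4, it satisfies (4.4). That condition is invariant under positive scaling, so $Y_k^i$ satisfies it too.

It remains to bound the probability of (4.4) for a single $Y_k=Y_k^i$. Put $n=n_\delta>4$, and let $k_0$ be the last index with $n_{k_0}<n$. For $k\le k_0$ we have $Y_k\in V_{n/2}$, and (4.4) fails. For $k>k_0$, the interior points $jh$ are nodes in every step from $k_0$ onward. Therefore
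$$
Y_k(jh)=y_jP_j,\qquad y_j=Y_{k_0}(jh)\ge0,\qquad P_j=\prod_{l=k_0}^{k-1}\big(a_l+s_l\xi_l^i(jh)\big)_+ .
$$
The $P_j$ are independent, identically distributed, and independent of $Y_{k_0}$. At the boundary, where $y_0=0$, let $P_0$ be a further independent copy.

For a tested index we have $2y_j=y_{j-1}+y_{j+1}$, whence
$$
\Delta_jY_k=y_{j-1}(P_j-P_{j-1})+y_{j+1}(P_j-P_{j+1}).
$$
With probability at least $1/3$, $P_j$ is a smallest one of the three factors, and then $\Delta_jY_k\le0$. Given $Y_{k_0}$, the events $\{\Delta_jY_k>0\}$ are thus independent and have probability at most $2/3$.

By Hoeffding's inequality, a given block of size $\nu$ passes the test with probability at most $e^{-\nu/18}$. There are at most $n^2$ blocks, and $n^2e^{-\beta n/18}\le e^{-c/\sqrt\delta}$. Summing over $i$ and $1\le k\le K$ gives (1.3). ∎

The proof did not use the Gaussian law. It covers every noise distribution that is independent and identically distributed over the nodes, including heavy-tailed ones.

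### 5.2 Arbitrary noise

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_\infty\le1/2$ that is orthogonal to the polynomials of degree at most two. Put $\psi_j(x)=\psi(nx-j+1)$. For $\omega\in\{\pm1\}^n$ define
$$
\kappa_\omega=\kappa_*-\mu h^2+\sum_{j=1}^n\omega_j\psi_j .
$$

**Proposition 5.1.** *There is $\mu>0$ such that the following hold for all large $n$.*

*(a) For every $\omega$ and every $M\ge Cn$, $\min_{V_M^+}\mathcal E_{\kappa_\omega}\le-ch^2$.*

*(b) For every fixed $v\ne0$ and uniformly distributed $\omega$, $\mathbb P(\mathcal E_{\kappa_\omega}(v)\le0)\le e^{-cn}$.*

*Proof.* (a) On $J_0=[1/8,1/4]$ we have $v_*'\ge c$ and $W'(v_*)\le-c$. For $0<t\le1$ set
$$\varphi=th^2\sum_{T_j\subset J_0}\omega_j\psi_j .$$
The first variation of $\mathcal E_*$ vanishes at $v_*$, and $|\varphi'|\le Cth$. Hence $\mathcal E_*(v_*+\varphi)\le Ct^2h^2$.

Since $W(v_*)\in C^2[0,1]$, the moment conditions give $\sum_j|\int\psi_jW(v_*)|=o(h^2)$. Furthermore,
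$$
\sum_j\omega_j\int\psi_j\big(W(v_*+\varphi)-W(v_*)\big)=th^2\sum_{T_j\subset J_0}\int\psi_j^2W'(v_*)+O(h^4)\le-cth^2+O(h^4).
$$
Altogether,
$$\mathcal E_{\kappa_\omega}(v_*+\varphi)\le\big(Ct^2-ct+\mu+o(1)\big)h^2,$$
uniformly in $\omega$. Choose $t$ small and then $\mu$ small. For large $n$ the function $v_*+\varphi$ is nonnegative and has a uniformly bounded second derivative, so Lemma 4.1(c) gives (a).

(b) We may assume that $\mathcal E_{\kappa_\omega}(v)\le0$ for at least one $\omega$. Then $\zeta<\|v\|\le C$. With $e=\mathcal E_*(v)$ and $z_j=\int\psi_jW(v)$, we have for every $\omega$
$$
\mathcal E_{\kappa_\omega}(v)=e-\mu h^2\int W(v)+\sum_j\omega_jz_j .
$$
Since $\psi$ has mean zero, $\sum_j|z_j|\le h\|(W(v))'\|_{L^1}\le Ch$. It follows that $e\le Ch$, and hence that $-\kappa_*\int W(v)=\frac1p\|v\|^p-e\ge c$. Therefore
$$
\mathcal E_{\kappa_\omega}(v)\ge ch(h+\sqrt e)+\sum_j\omega_jz_j . \tag{5.1}
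$$

Take $\bar v$ from Lemma 4.3 and put $g=W(v)-W(\bar v)$. Then $\|W(\bar v)\|_{C^2}\le C$ and $\|g'\|_{L^p}\le C\sqrt e$. The moment conditions yield
$$
|z_j|\le Ch^3+h^{1+1/q}\|g'\|_{L^p(T_j)},\qquad\text{so}\qquad\|z\|_{\ell^p}\le Ch^{1+1/q}(h+\sqrt e).
$$
By (5.1), nonpositive energy requires $z\ne0$ and
$$-\sum_j\omega_jz_j\ge c_2n^{1/q}\|z\|_{\ell^p} \tag{5.2}$$
for a constant $c_2\in(0,1]$.

We split this sum in the standard way [15]. Let $k=\lfloor(c_2/2)^qn\rfloor$. The $k$ largest $|z_j|$ sum to at most $k^{1/q}\|z\|_{\ell^p}$. Each of the others is at most $k^{-1/p}\|z\|_{\ell^p}$, so their squares sum to at most $k^{1-2/p}\|z\|_{\ell^p}^2$. For (5.2) to hold, these remaining terms must contribute at least $k^{1/q}\|z\|_{\ell^p}$. By Hoeffding's inequality, this has probability at most $e^{-k/2}$. ∎

*Proof of Theorem 1.2(i).* Choose $n\asymp\delta^{-1/2}$ so that the bound in Proposition 5.1(a) is at most $-\delta$. Fix the random choices of the method, and answer every batch by declaring $0$ the best point, with energy $0$. This produces at most $B$ trial functions that do not depend on $\omega$.

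Unless a nonzero one among them has $\mathcal E_{\kappa_\omega}\le0$, all these answers are correct, and this is the true run. By Proposition 5.1(b), the exception occurs for a fraction at most $Be^{-cn}$ of all $\omega$. Averaging over the random choices of the method gives an $\omega$ for which it has probability at most $Be^{-cn}$. ∎

### 5.3 Finite inverse temperature

**Lemma 5.2.** *Let $Z_j=u_j(a+s\xi_j)$ for $1\le j<n$, with fixed $u_j$, independent standard Gaussians $\xi_j$, and $(a,s)$ as in (A3).*

*(a) If $u_j\ne0$, the density of $Z_j$ at $z$ is at most $(1+L)/|z|$.*

*(b) For $0<t\le1/2$, the probability that at least $k$ indices satisfy $Z_{j-1}\ne0$ and $|Z_j/Z_{j-1}-1|\le t$ is at most $2^n(Ct)^k$.*

*Proof.* Let $f$ be the standard Gaussian density and $y=z/(u_js)$. The product of $|z|$ and the density of $Z_j$ is $|y|f(y-a/s)\le1+L$, which proves (a).

Given the preceding coordinates, the condition in (b) at index $j$ therefore has probability at most $4(1+L)t$. It has probability zero if $u_j=0$. Multiply these bounds along each set of $\lceil k\rceil$ indices and sum over the sets. ∎

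*Proof of Theorem 1.3.* Write $\mathcal E=\mathcal E_{\kappa_*+\delta}$ and $Q=NKM$. Note that $Q$ is large and $\delta\ge M^{-2}$.

Split the set $\{\mathcal E\le3\delta\}$ into $\mathcal N$, where $\|v\|_\infty\le\zeta$, and the remainder $\mathcal F$. On $\mathcal N$ we have $\|v\|\le(12\delta)^{1/p}$. Proposition 4.4, applied to $\pm v$, shows that $\mathcal F\cap V_{n_\delta/2}=\emptyset$.

Let $\hat X_k$ be the best particle and $e_k$ its energy. Near $0$ in the three-dimensional space $V_4$ we have $\mathcal E(v)\le C\|v\|_\infty^p$. Hence $\mathbb P(e_0>\delta)\le e^{-cN\delta^{3/p}}$.

Consider three bad events at time $k$:

- **(B1)** Some particle lies in $\mathcal F$.
- **(B2)** Two particles in $\mathcal N$ are more than $Q^{-6}$ apart in $L^\infty$, and their energies differ by at most $Q^{-18}$.
- **(B3)** $k\geq1$ and some $|\xi_{k-1}^i(x)|$ exceeds $Q$.

**Behavior without bad events.** Suppose that $e_0\le\delta$ and that no bad event occurs up to time $k$. We claim that
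$$
e_l\le\delta(1+l/K),\qquad\|m_l-\hat X_l\|_\infty\le2Q^{-6}\qquad(l\le k). \tag{5.3}
$$

Assume the first inequality at time $l$, so that $\hat X_l\in\mathcal N$. A particle $X$ farther than $Q^{-6}$ from $\hat X_l$ has excess energy $g=\mathcal E(X)-e_l\ge Q^{-18}$. Its weight is at most $e^{-\alpha g}$, and $\|X\|\le C(1+g)$ by Lemma 4.1(a). Thus
$$\|m_l-\hat X_l\|_\infty\le Q^{-6}+CNe^{-Q}\le2Q^{-6}.$$
If $l<k$, the next step moves $\hat X_l$ by at most $CQ^{-5}$ at each node, hence by at most $CMQ^{-5}$ in $\|\cdot\|$. As $\mathcal E$ is Lipschitz on bounded sets, $e_{l+1}\le e_l+CMQ^{-5}\le e_l+\delta/K$.

This proves (5.3), and with it $\|m_l\|\le(12\delta)^{1/p}+4MQ^{-6}\le C\delta^{1/p}$.

**Event (B1).** It is impossible at time $0$. Condition on a history with $e_0\le\delta$ and no bad event up to time $k$. If $m_k+Z\in\mathcal F$, then $n=n_{k+1}\ge n_\delta$, $\|Z\|\le C$ and $\|Z\|_\infty\ge\zeta/2$.

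Hence $|Z|\ge\zeta/4$ on an interval of length $c$. By Markov's inequality, $|Z'|\le C$ on at least half of the elements in this interval. So at least $cn$ ratios of consecutive nodal values lie within $C/n$ of $1$. By Lemma 5.2(b), for each particle this has probability at most
$$2^n(C/n)^{cn}\le e^{-c\,\delta^{-1/2}\log(1/\delta)} .$$

**Event (B2).** By Lemma 4.1(b) and $W''\ge-1/4$, there is $R>0$ such that
$$
\mathcal E(v)-\mathcal E(w)-\mathcal E'(w)(v-w)\ge\|v-w\|_\infty^2\qquad\text{for }\|v\|,\|w\|\le R .
$$
This ball contains $\mathcal N$. Within it, the energy is a strongly convex function of any single nodal value. The nodal values for which it lies in a given interval of length $2Q^{-18}$ therefore form a set of measure at most $CQ^{-9}$.

If (B2) occurs at time $k+1$, one of the two particles has $|Z_k^i(x)|>Q^{-6}/2$ at some node $x$. In that range, the conditional density of $Z_k^i(x)$ is at most $CQ^6$, by Lemma 5.2(a). Conditioning on the past and on all other noise variables of the step gives probability at most $CQ^{-3}$ for each pair and node. At time $0$ the same bound holds, because $\rho_0$ has bounded conditional densities. The total is at most $CKN^2MQ^{-3}\le C/Q$.

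**Event (B3).** Its total probability is at most $2Qe^{-Q^2/2}\le C/Q$. This proves the first assertion.

**Keeping the best particle.** Now $e_k\le e_0\le\delta$, and (B2) and (B3) are not needed. Until (B1) occurs, every particle outside $\mathcal N$ has excess energy at least $2\delta$. So
$$\|m_k\|\le(12\delta)^{1/p}+CNe^{-2\alpha\delta}\le C\delta^{1/p},$$
and the estimate for (B1) applies unchanged. ∎

## 6 An application to thin interfaces

Let $p\ge1$ be arbitrary, and write $\epsilon^{-2}=\ell^{-p}$, so that $\ell$ is the interface scale. Fix $A\ge4$. For small $\ell$, define $b\in(-r,-r/2)$ by $F(b)=A\ell$.

Impose the boundary values $v(0)=v(1)=b$ and the obstacle $v\ge b$. We apply (1.2) to $v-b$, with the energy (1.1). Constants in this section may also depend on $A$.

**Theorem 6.1.** *Assume (A2) and (A3). If $\ell$ is small enough and $M\ge1/\ell$, then with probability at least $1-NK\,e^{-c\,\ell^{-1}\log(1/\ell)}$,*
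$$
\mathcal E_{GL}(b+m_k)\ge\frac A2\min_{b+V_M^+}\mathcal E_{GL}\qquad\text{for all }k\le K .
$$

*Proof.* Put $G=\ell^{p-1}\mathcal E_{GL}$, so that $G(b)=A$. The trapezoid that rises from $b$ to $r$, with ramps aligned with the mesh and of width between $\ell$ and $2\ell$, has $G\le1+4r^4\le2$. It thus suffices to show that $m_k$ stays at $0$.

Let $v\in b+V_n^+$ satisfy $v\not\equiv b$ and $G(v)\le A$. Then
$$
\int_0^1\frac{\ell^{p-1}}p|v'|^p+\frac{F(v)-F(b)}\ell\,dx\le0 . \tag{6.1}
$$
The set $\Omega=\{F(v)<F(b)\}$ is therefore nonempty. Since $v\ge b$, we have $|v-r|\le C\sqrt\ell$ on $\Omega$.

In particular, $v$ crosses the range $[0,r/2]$. There $F-F(b)\ge c$, and the integrand in (6.1) is at least $c|v'|$, as in the Modica–Mortola bound. The integrand is nonnegative outside $\Omega$ and at least $-A$ on $\Omega$. Hence $|\Omega|\ge c$.

On each element, $F(v)$ is a nonnegative polynomial of degree at most four. Equivalence of norms gives
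$$
\sum_j\max_{T_j}F(v)\le Cn\int_0^1F(v)\le Cn\ell .
$$
Since $v$ takes the value $0$, this forces $n\ge c/\ell$. It also shows that $\max_{T_j}F(v)\le C\ell$ on at least half of the $cn$ or more elements that meet $\Omega$. By continuity, $|v-r|\le C\sqrt\ell$ throughout these elements. Thus $v-b$ has at least $cn$ pairs of positive consecutive nodal values whose ratio lies within $C\sqrt\ell$ of $1$.

No such $v$ exists on the initial level, so $m_0=0$. While $m_k=0$, each new particle is a multiple of the nodal positive part of $Z_k^i$. By Lemma 5.2(b), it has the property just described with probability at most
$$2^n(C\sqrt\ell)^{cn}\le e^{-c\,\ell^{-1}\log(1/\ell)} .$$
Sum over particles and steps. ∎

## Appendix

### Proof of Theorem 1.1(ii)

Take $n_k=2^{k+2}$, up to a final level $n=n_K$ that is a sufficiently large constant multiple of $\delta^{-1/2}$. Set $s_k=\lambda_k\Delta t=n_{k+1}^{-2}$. On a mesh of width $h$ put
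$$\tau(x)=\max\{h,|x-\tfrac12|\}^{q-1}.$$
For a free particle $Y$, let $G_k$ be the event that
$$
|Y_k(x)-v_*(x)|\le h^2\tau(x)v_*(x)\qquad\text{at all nodes of the mesh }h=1/n_k .
$$
Clearly $\mathbb P(G_0)\ge c$.

Assume $G_k$, and let $h=1/n_{k+1}$. Concavity gives $cv_*\le I_{n_k}v_*\le v_*$. At a new node $x$, it also gives $\max_{[x-h,x+h]}v_*\le2v_*(x)$. Together with $|v_*''|\le Cv_*$, this shows that at every interior node of the new mesh
$$
cv_*\le Y_k\le2v_*,\qquad|Y_k-v_*|\le Ch^2v_* .
$$
The new nodal value is $Y_k(x)(1-h^2+h^2\xi)_+$. It satisfies the condition of $G_{k+1}$ when $\xi$ lies in a certain subinterval of $[-C,C]$ of length at least $\tau(x)$. By Stirling's formula,
$$\mathbb P(G_{k+1}\mid Y_k)\ge\prod_xc\,\tau(x)\ge e^{-Cn_{k+1}}\qquad\text{on }G_k.$$
The levels form a geometric sequence, so $\mathbb P(G_K)\ge e^{-Cn}$.

Now assume $G_K$ and put $h=1/n$. Let $S_j$ and $S_j+d_j$ be the slopes of $I_nv_*$ and of $Y_K$ on $T_j$. By (4.1) and the choice of $\tau$, we have $|d_j|\le Ch|S_j|$. Hence
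$$
\tfrac1p|S_j+d_j|^p\le\tfrac1p|S_j|^p+|S_j|^{p-2}S_jd_j+Ch^2 .
$$
The sequence $S_j$ is monotone and bounded, and $\|Y_K-I_nv_*\|_\infty\le h^2$. Summation by parts gives $|\sum_jh|S_j|^{p-2}S_jd_j|\le Ch^2$. The potential terms also differ by at most $Ch^2$. By (4.3),
$$\mathcal E_{\kappa_*+\delta}(Y_K)\le-c\delta+Ch^2<0 .$$

Take $N=\lceil e^{C'n}\rceil$ with $C'$ large. With probability at least $1/2$, one particle starts at $0$ and another free particle realizes $G_K$. Then $m_0=0$. If $m_k=0$ for all $k<K$, the true particles coincide with the free ones, and so $m_K\ne0$. ∎

### Proof of Theorem 1.2(ii) and (iii)

Take $n$ to be a sufficiently large constant multiple of $\delta^{-1/2}$. Let $u$ minimize $\mathcal E_\kappa$ over $W_0^{1,p}$. As in Lemma 4.2, we may assume $0\le u\le r$. Its flux $\phi$ is $C_0$-Lipschitz with $C_0$ independent of $\kappa$, and $\|u''\|_\infty\le C$.

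(ii) We apply the classical net for Lipschitz functions [16] to the flux. Consider the $2^n$ continuous paths $\chi$ with $\chi(0)=0$ and slope $\pm C_0$ on each $T_j$. Choosing each slope against the sign of the current error produces one with
$$\|\chi-\phi+\phi(0)\|_\infty\le2C_0h .$$

For each path, let $w\in W_0^{1,p}$ have flux $\chi+t$, where $t$ is the unique constant for which $\int w'=0$. For the path just chosen, monotonicity gives $|t-\phi(0)|\le2C_0h$. The fluxes of $w$ and $u$ thus differ by at most $4C_0h$. Since $q>2$, also $\|w'-u'\|_\infty\le Ch$. Consequently,
$$
D(w,u)\le\int(\chi+t-\phi)(w'-u')\le Ch^2 .
$$
The Euler–Lagrange equation for $u$ then gives
$$\mathcal E_\kappa(w)-\mathcal E_\kappa(u)\le D(w,u)+C\|w-u\|_\infty^2\le Ch^2 .$$

The list consists of the functions $I_M|w|$. Such a function agrees with $\pm I_Mw$ on each element whose endpoint values do not have opposite signs. On the other elements its slope is smaller in modulus, and both potentials are $O(M^{-2})$. Lemma 4.1(c) concludes the proof.

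(iii) Round the nodal values of $I_nu$ down to multiples of $h^3$. This changes the energy by at most $Ch^2$. It therefore suffices to minimize over nodal values $x_j\in h^3\mathbb Z\cap[0,r]$.

Let $\Lambda_j$ be the hat functions, and put $x_0=0$. The energy is a sum over elements and vanishes at $0$, so
$$
\mathcal E_\kappa\Big(\sum_{j=1}^{n-1}x_j\Lambda_j\Big)=\sum_{j=1}^{n-1}\Big[\mathcal E_\kappa(x_{j-1}\Lambda_{j-1}+x_j\Lambda_j)-\mathcal E_\kappa(x_{j-1}\Lambda_{j-1})\Big].
$$
All terms on the right can be tabulated with $Cnh^{-6}\le C\delta^{-7/2}$ evaluations. Each involves only two consecutive variables, so dynamic programming minimizes the sum exactly. ∎
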